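# A Birthday Law for the Training Delay of Site-Bound UAV Fleets in Non-Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Co-design of sensing, communication, computation and control for unmanned aerial vehicles (UAVs) aims to train a model in the shortest time, but existing designs optimize an upper bound for one algorithm. We study the best time over all flight plans and all randomized first-order protocols. Each UAV is bound to one of $Z$ sites, flies between the targets of that site, and keeps no raw data. The losses are non-convex, $\beta$-smooth on average, and of unrestricted dimension. Let $b^*$ be the *birthday number* of the deployment, that is, the number of independent random targets that can be drawn before some site is likely to receive more draws than it has UAVs. We prove that the delay needed to reach gradient norm $\varepsilon$ from an initial gap $\Delta$ is of order $(\beta\Delta/\varepsilon^2)(\tau+T_{\rm hop}/\sqrt{b^*})$. Here $\tau$ is the time of one exact gradient evaluation and $T_{\rm hop}$ is the flight time between targets. The result holds for small $\varepsilon$, when each site has at least a fixed large number of targets per UAV and can be toured in time $O(T_{\rm hop})$. The bounds match up to polylogarithmic factors for bounded teams, and up to $Z^{o(1)}$ in general. Hence $M$ UAVs in teams of fixed size $k$ on equally weighted sites reduce the flight time by about $M^{k/(2k+2)}$. With one UAV per site the gain is only $M^{1/4}$, although this deployment estimates any fixed gradient as accurately as $M$ independent samples.

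**Index Terms**—Federated edge learning, unmanned aerial vehicle, non-convex optimization, lower bounds, stratified sampling, fingerprinting.

## I. Introduction

UAVs that sense, compute and communicate can train a model on data gathered in the field. Hou *et al.* [1] combine this idea with split federated learning (SFL). Each UAV senses its own target, runs the first layers of the model, and leaves the other layers to an edge server. The positions, split point, sensing volume and aggregation interval are chosen to minimize the delay predicted by a convergence bound.

The underlying question is how fast a given deployment can learn at all. It becomes a control problem once there are more targets than UAVs, since reaching another target can take far longer than evaluating a gradient. An efficient fleet must then make many model updates from each placement of its UAVs.

The usual way to judge a placement is the variance of its gradient estimate. Consider $M$ equally weighted sites with one UAV each, placed over a uniformly random target of its site. This is stratified sampling, and its variance is at most that of $M$ independent samples. Starting from an exact gradient, $M$ independent samples support about $\sqrt M$ descent steps [2]. One therefore expects $\sqrt M$ steps per placement.

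We show that under the smoothness assumption of [2], the correct number is about $M^{1/4}$. A model built from sensed gradients carries traces of the targets that supplied them. A non-convex loss can read these traces, infer where the UAVs are, and keep the next descent direction at the other targets. No protocol can prevent this.

### A. Related Works

Designs for UAV-assisted learning choose positions or trajectories around a given training algorithm [1], [3], [4]. They do not bound what other algorithms could achieve. Lower bounds for a moving learner are known when it follows a prescribed random walk [5], including the case of several walkers [6]. In our setting the protocol controls the motion.

Stratified client selection is known to reduce variance [7]. Yi *et al.* [8] combine it with many communication rounds per cohort of clients. For non-convex finite sums with $N$ components, recursive estimators [2], [9] use about $\sqrt N$ evaluations per descent step. This is optimal under average smoothness [2], [10], and Peng *et al.* [11] recently proved it optimal under individual smoothness. These lower bounds decide in advance which components hold the next descent direction. For $M$ sites of bounded size with one UAV each, such constructions limit the gain only to $\sqrt M$.

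Our proof uses several earlier ideas. The gated chain and its random rotation come from Carmon *et al.* [12] and Arjevani *et al.* [13]. That an accurate estimate reveals its samples is the principle of fingerprinting codes [14] and of lower bounds in adaptive data analysis [15], [16]. Narrow valleys were used for lower bounds by Vavasis [17], and hyperbolic geometry by Hamilton and Moitra [18]. We embed hyperbolic space through the Drury–Arveson kernel [19].

### B. Contributions

- We prove a delay lower bound for all randomized first-order protocols, for any site weights and team sizes. It requires average smoothness, high dimension, and enough targets per UAV. For one UAV on each of $M$ equally weighted sites, it exceeds the bound from earlier constructions by $M^{1/4}$, up to logarithms.
- We construct a fixed smooth loss that locates the UAVs from the model alone. It withstands a protocol that probes the loss in order to erase or forge the traces.
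- We match the bound, for sites that can be toured quickly, by scheduling the known SPIDER estimator [2]. The birthday number is therefore the right deployment objective in this setting. Teams of logarithmic size recover the gain $\sqrt M$.

Section II gives the model and Section III the lower bound. Section IV gives the matching algorithm. Section V discusses the scope of the results, and Section VI concludes. Proofs are in the appendices.

## II. System Model

There are $Z$ sites and one edge server. Site $m$ has $n_m$ ground targets and a weight $\mu_m>0$, where $\sum_m\mu_m=1$. It is served by a fixed team of $k_m\ge1$ UAVs, which stay in the site. The fleet size is $M=\sum_mk_m$. The letters $c,C$ denote positive absolute constants, and $C_k$ depends only on $k$. Their values may change from line to line.

### A. Learning Model

A target $v$ of site $m$ has weight $\theta_v=\mu_m/n_m$ and a differentiable loss $\mathcal L_v$. The global loss is
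$$\mathcal L(\boldsymbol w)=\sum_v\theta_v\mathcal L_v(\boldsymbol w).$$
A model is *$\varepsilon$-stationary* if $\|\nabla\mathcal L(\boldsymbol w)\|\le\varepsilon$.

### B. Target Sensing Model

A UAV in the sensing zone of $v$ can *evaluate* $v$ at any model $\boldsymbol w$. After a time $\tau>0$, the server obtains $\mathcal L_v(\boldsymbol w)$ and $\nabla\mathcal L_v(\boldsymbol w)$ exactly. A UAV runs one evaluation at a time.

In SFL, $\tau$ covers sensing, both parts of the forward and backward passes, and the uploads. As in [1], each round uses freshly sensed data. A UAV therefore cannot evaluate a target that it has left.

### C. Delay Model

Flying between the sensing zones of two targets of a site takes at least $T_{\rm hop}$. Within a time $T_{\rm tour}\ge\tau$, any UAV can reach any target of its site, and any team can evaluate all targets of its site once.

A *protocol* chooses the initial positions, flights, evaluations and output. These choices may depend on private randomness and on all answers received so far. Server memory and computation are free.

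Let $T^*$ be the infimum of the deadlines with the following property. In every model dimension, some protocol meets the deadline and returns an $\varepsilon$-stationary model with probability at least $2/3$, for all losses satisfying Assumptions 1 and 2 below.

### D. Birthday Number

A list of targets *fits* if it has at most $k_m$ entries in site $m$, for every $m$. The *birthday number* $b^*$ is the largest $b$ such that $b$ independent draws from $(\theta_v)$ fit with probability at least $1/2$. It satisfies $1\le b^*\le M$. For equal weights and teams, this is the classical multiple-birthday problem [20].

## III. Convergence Analysis

### A. Basic Assumptions

**Assumption 1.** *For all $\boldsymbol w,\boldsymbol w'$,*
$$\sum_v\theta_v\|\nabla\mathcal L_v(\boldsymbol w)-\nabla\mathcal L_v(\boldsymbol w')\|^2\le\beta^2\|\boldsymbol w-\boldsymbol w'\|^2 .$$

**Assumption 2.** *$\mathcal L(0)-\inf\mathcal L\le\Delta$.*

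**Assumption 3** (lower bound only). *$n_m\ge C_0k_m$ for every $m$, where $C_0$ is a sufficiently large absolute integer.*

Assumption 1 is the average smoothness of [2], [10]. It is weaker than requiring every $\mathcal L_v$ to be $\beta$-smooth.

### B. Limits on Convergence

The traces in a gradient estimate are too small for a smooth loss to read directly. The first lemma provides a representation in which they can be read. Write $B(X)=\sqrt{1+\|X\|^2}$.

**Lemma 1.** *There are absolute constants $c_0\in(0,1)$ and $C$ with the following property. Let $D\ge3$ and $d\ge1$ be integers, and put $\gamma=e^{-D}$ and $\Lambda=CD^3$. There are a finite-dimensional Euclidean space $\mathcal X$, a $C^2$ map $Y:\mathcal X\to\mathbb R^d$ with $Y(0)=0$ and $\|Y\|\le1$, and $C^2$ functions $R_g:\mathcal X\to[0,\Lambda]$, indexed by $g\in\mathbb R^d$ with $\|g\|\le e^D$, such that:*

*(a) For each $r\in\mathbb R^d$, the gradient and Hessian of $\langle r,Y\rangle$ have norm at most $\Lambda(|\langle r,Y\rangle|+\gamma\|r\|)$.*

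*(b) $\|\nabla R_g\|\le\Lambda(1+\|g\|)$. For each $X$ and unit vector $\xi$, there is $\alpha$ with $\|\alpha\|\le1$ such that, for all $g$,*
$$\|\nabla^2R_g(X)\xi\|\le\Lambda(1+\|g\|)(1+|\langle g,\alpha\rangle|).$$

*(c) Let $\|u\|=1$ and $g_i=u+f_i$ with $f_i\perp u$. Let $a_i\ge0$ be weights with sum $\bar a\in[1,e^D]$. Suppose that the indices with $|\langle f_i,Y(X)\rangle|>c_0\gamma$ have total weight at most $c_0\bar a$. Then*
$$\Big\|\nabla B(X)-\sum_ia_i\nabla R_{g_i}(X)\Big\|\le\frac1\Lambda\quad\Longrightarrow\quad\langle u,Y(X)\rangle\ge\frac1{16}.$$

*Proof.* See APPENDIX A.

Part (c) forces a stationary point to encode an estimate $Y$ of $u$, although each $R_{g_i}$ involves only a marked copy $g_i$ of $u$. Part (a) lets other terms of the loss read small components of $Y$ with proportionally small derivatives.

We next build one *link* of the hard loss. Fix $Z'$ sites, each with team size $k$ and weight at least $\mu$. Split each site into $n=C_0k$ *sectors*, that is, sets of targets of weight at least $\mu/(2n)$.

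**Nodes.** The link is indexed by a forest. Each node has a *stage* and a list of distinct sectors of one site. The last sector of the list *owns* the node. The roots are the lists of length one, at stage $0$.

A node of stage $j$ whose list has length at most $k$ has children. For each further sector of its site, it has:

- a *successor* of stage $j+1$, with that sector appended;
- unless it is a root, a *guard* of stage $j$, with that sector appended.

Stages lie in $\{0,\dots,k\}$, and there are at most $N_0=Z'(2n)^{k+1}$ nodes.

**Secrets.** Take orthonormal vectors $u_0,\dots,u_k$, $e_*$, and $e_\pi$ for each non-root node $\pi$, all in $\mathbb R^d$. Define $\rho_j>0$ by
$$\rho_j^2=Z'^{-(k-j)/(k+1)},\qquad -1\le j\le k.$$
For a node $\pi$ of stage $j$, set
$$f_\pi=\frac1{\sqrt n}\sum_{\pi'\text{ successor of }\pi}e_{\pi'},\qquad g_\pi=u_j+\frac{f_\pi}{\rho_j}.$$
If $\pi$ is not a root, also set
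$$r_\pi=e_\pi+\frac1{\sqrt n}\sum_{\pi'\text{ guard of }\pi}e_{\pi'}.$$
Node $\pi$ detects traces with $r_\pi$ and responds with $g_\pi$. Using $g_\pi$ activates its successors. Using $r_\pi$, for example to forge a trace, activates its guards.

**The link.** Apply Lemma 1 with $D=\lceil\log(32N_0/c_0)\rceil$, and put $\eta=\Lambda^{-4}$. Fix a smooth nondecreasing function $\Psi$ with $\Psi=0$ on $(-\infty,1/4]$ and $\Psi=1$ on $[1/2,\infty)$. Let
$$\psi_j(s)=\frac{\rho_j^2|s|}{\rho_j+|s|}.$$
The variables are $X=(X_0,\dots,X_k)\in\mathcal X^{k+1}$ and a switch $\vartheta\in[0,1]$. For a root, set
$$a_\pi=1/Z',\qquad F_\pi=-\vartheta a_\pi R_{g_\pi}(X_0).$$
For a node of stage $j\ge1$, set $s_\pi=\langle r_\pi,Y(X_{j-1})\rangle$ and
$$a_\pi=\psi_{j-1}(s_\pi)\,\Psi\Big(\frac{|s_\pi|}{4\gamma}\Big),\qquad F_\pi=\eta^ja_\pi\big(\Lambda-R_{g_\pi}(X_j)\big).$$
The link is
$$\Phi(X,\vartheta)=\sum_{j=0}^k\eta^jB(X_j)+\sum_\pi F_\pi .$$

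A set $S$ of sectors is *admissible* if it has at most $k$ sectors per site. A node is *open* if its whole list lies in $S$, and *closed* otherwise. Let $V_S$ be the span of the vectors $g_\pi,r_\pi$ of open nodes. Let $U_S$ be the orthogonal complement of $V_S$ within the span of all secrets, and let $P_S$ be the projection onto $U_S$.

**Lemma 2.** *Let $c_1=c_0^2/2$. Suppose that $S$ is admissible and $\|P_SY(X_j)\|\le c_1\gamma$ for all $j$. Then:*

*(a) $\|\nabla_X\Phi(X,1)\|\ge\eta^k/(2\Lambda)$.*

*(b) If the parent of $\pi$ is closed, then $F_\pi$ vanishes near $X$.*

*Moreover, at every $(X,\vartheta)$ and for every unit vector $\xi$,*
$$\sum_\pi\big(\|\nabla F_\pi\|^2+\|\nabla^2F_\pi\,\xi\|^2\big)\le C_k\Lambda^6Z'^{-1/(k+1)}.\tag{1}$$

*Proof.* See APPENDIX B.

Thus the vectors available from one placement do not suffice to make a link stationary. Chaining links gives the next bound.

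**Lemma 3.** *Under Assumptions 1–3, suppose that $Z'$ sites have team size $k$ and weight at least $\mu$. Then*
$$T^*\ge T_{\rm hop}\left\lfloor\frac{\beta\Delta}{\varepsilon^2}\cdot\frac{\sqrt\mu\;Z'^{1/(2k+2)}}{C_k\log^{C_k}(3Z')}\right\rfloor .$$

*Proof.* See APPENDIX C.

**Theorem 1.** *Under Assumptions 1–3, for every $\tau>0$,*
$$T^*\ge\max\left\{\tau\left\lfloor\frac{c\beta\Delta}{\varepsilon^2}\right\rfloor,\ T_{\rm hop}\left\lfloor\frac{\beta\Delta}{\kappa\,\varepsilon^2\sqrt{b^*}}\right\rfloor\right\}.$$
*If all teams have size at most $k$, one can take $\kappa=C_k\log^{C_k}(3Z)$. For arbitrary teams and every $\sigma>0$, one can take $\kappa=C_\sigma Z^\sigma$, where $C_\sigma$ depends only on $\sigma$.*

*Proof.* See APPENDIX D.

## IV. Problem Formulation and Solution Algorithm

For a given deployment, the design problem is
$$\mathcal P1:\quad\min_{\text{protocol}}\ \text{deadline}\qquad\text{s.t.}\quad\Pr\big(\|\nabla\mathcal L(\hat{\boldsymbol w})\|\le\varepsilon\big)\ge\tfrac23$$
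for all losses satisfying Assumptions 1 and 2. Its value is $T^*$.

The following schedule for SPIDER [2] nearly solves $\mathcal P1$. Let $s=\lfloor\sqrt{b^*}\rfloor$, $\lambda=\varepsilon/(30\beta)$ and $N=\lceil360\beta\Delta/\varepsilon^2\rceil$. Start from $\boldsymbol w^0=0$, and run $N$ steps in epochs of $s$ steps.

1. At the first step $t$ of an epoch, tour all sites and set $\mathbf g^t=\nabla\mathcal L(\boldsymbol w^t)$.
2. Draw in advance, for each other step of the epoch, a batch of $s$ independent targets from $(\theta_v)$. List these requests in order.
3. At each such step, set
$$\mathbf g^t=\mathbf g^{t-1}+\frac1s\sum_{v\in\text{batch }t}\big(\nabla\mathcal L_v(\boldsymbol w^t)-\nabla\mathcal L_v(\boldsymbol w^{t-1})\big).$$
4. At every step, set $\boldsymbol w^{t+1}=\boldsymbol w^t-\lambda\mathbf g^t/\|\mathbf g^t\|$, with no move if $\mathbf g^t=0$.

To serve the requests, take the longest prefix of the remaining list that fits, and send one UAV to each of its entries. If requests remain after these are served, use a separate placement for the next request alone, and repeat. The output is a uniformly random one of $\boldsymbol w^0,\dots,\boldsymbol w^{N-1}$.

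**Theorem 2.** *Under Assumptions 1 and 2, for every deployment,*
$$T^*\le C\left[T_{\rm tour}+\frac{\beta\Delta}{\varepsilon^2}\left(\tau+\frac{T_{\rm tour}}{\sqrt{b^*}}\right)\right].$$

*Proof.* See APPENDIX E.

When Assumption 3 holds and $\beta\Delta/\varepsilon^2\ge C\kappa\sqrt{b^*}$, Theorems 1 and 2 match within a factor $O(\kappa T_{\rm tour}/T_{\rm hop})$.

**Corollary 1.** *Fix $k$, and let all sites have weight $1/Z$ and team size $k$. Suppose that Assumptions 1–3 hold, $T_{\rm tour}=O(T_{\rm hop})$, $\tau\le T_{\rm hop}/\sqrt M$, and $\beta\Delta/\varepsilon^2\ge M$. Then, as $M\to\infty$ and up to polylogarithmic factors in $M$,*
$$T^*\asymp T_{\rm hop}\,\frac{\beta\Delta}{\varepsilon^2}\,M^{-k/(2k+2)}.$$

**Corollary 2.** *Let all sites have weight $1/Z$ and a common team size $k\ge\log_2Z$. Then $b^*\ge cM$. Under Assumptions 1 and 2,*
$$T^*\le C\left[T_{\rm tour}+\frac{\beta\Delta}{\varepsilon^2}\left(\tau+\frac{T_{\rm tour}}{\sqrt M}\right)\right].$$

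*Proof of both corollaries.* See APPENDIX E.

## V. Discussions

### A. Consequences for Deployment

For equally weighted sites, the number of descent steps per placement is as follows, up to the factors in Theorem 1.

| UAVs per site | 1 | 2 | 3 | fixed $k$ | at least $\log_2Z$ |
|---|---|---|---|---|---|
| Steps per placement | $M^{1/4}$ | $M^{1/3}$ | $M^{3/8}$ | $M^{k/(2k+2)}$ | $M^{1/2}$ |

Giving every UAV a private area therefore has a polynomial cost. Suppose that groups of about $\log_2M$ neighboring areas can be merged, with tours longer by only a polylogarithmic factor. In the regime of Corollary 1, the same fleet then trains nearly $M^{1/4}$ times faster in the worst case. The variance criterion misses this gain, because merging strata does not reduce variance.

The flight term of Theorem 1 does not depend on $\tau$. Within our model, no choice of split point, aggregation interval or bandwidth removes it.

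The proof uses only that at most $k_m$ targets of site $m$ are evaluated in each time window. It therefore also bounds the number of stratified cohorts needed in cross-device learning [8], for any dimension-independent number of rounds per cohort.

### B. Scope

The lower bound concerns protocols that see values and gradients and cannot replay raw data. It needs a very large model dimension, and we have not optimized $C_0$ or the logarithmic factors. The upper bound assumes exact evaluations.

Some of the hard losses $\mathcal L_v$ have smoothness constant much larger than $\beta$. The optimal exponent when every $\mathcal L_v$ is $\beta$-smooth remains open.

## VI. Conclusion

For site-bound fleets with average-smooth losses, enough targets per UAV and short tours, the optimal training delay is governed by the birthday number of the deployment. Up to subpolynomial factors, a placement is worth the number of independent samples that it can imitate. This can be far smaller than its variance suggests, and the gap closes when UAVs share sites in teams of logarithmic size.

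## APPENDIX A

We prove Lemma 1 in a Hilbert space, with $2/\Lambda$ in place of $1/\Lambda$ in (c). The last step passes to finite dimension.

### 1) Hyperbolic space

Let $\mathbb H=\{p=(z_0,z):z\in\mathbb R^d,\ z_0=\sqrt{1+\|z\|^2}\}$, with metric $\|dz\|^2-dz_0^2$ and origin $o=(1,0)$. Linear functions $\ell=l_0z_0+\langle l,z\rangle$ and $\ell'=l_0'z_0+\langle l',z\rangle$ satisfy the standard identities
$$\langle\nabla\ell,\nabla\ell'\rangle=\ell\ell'+\langle l,l'\rangle-l_0l_0',\qquad\nabla^2\ell=\ell\,\mathrm{Id}.\tag{2}$$
Put $t=\log z_0$ and $y=z/z_0$. From (2),
$$\|\nabla t\|^2=\|y\|^2=1-e^{-2t},\qquad\nabla^2t=\mathrm{Id}-\nabla t\otimes\nabla t.$$
For $y_r=\langle r,y\rangle$, differentiating $z_0y_r=\langle r,z\rangle$ and using (2) gives
$$\|\nabla y_r\|\le e^{-t}\|r\|,\qquad\nabla^2y_r=-\nabla t\otimes\nabla y_r-\nabla y_r\otimes\nabla t.\tag{3}$$

### 2) An embedding and its tube

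Define
$$K(p)=z_0^{-1}\bigoplus_{l\ge0}y^{\otimes l},\qquad E(p)=\big(t,\ K(p)-K(o)\big).$$
Summing a geometric series gives $\langle K(p),K(p')\rangle=\operatorname{sech}\operatorname{dist}(p,p')$. Along a unit-speed geodesic, $K$ therefore has unit speed, and its second and third derivatives have constant norms. Also $|t'|\le1$ and $t''=1-t'^2$.

By polarization, in normal coordinates centered at any point, the first three derivatives of $E$ at that point have norm at most $C$. Moreover $\|\zeta\|\le\|\partial E\,\zeta\|\le\sqrt2\|\zeta\|$ for tangent vectors $\zeta$.

Let $\delta$ be a small absolute constant, and let $X$ be within $2\delta$ of $E(\mathbb H)$. A nearest point exists because $E$ is proper. Any two nearest points are within hyperbolic distance $C\delta$, by the kernel formula. Along the geodesic between them, $\frac12\|X-E\|^2$ has second derivative at least $1-C\delta>0$. The nearest point $p=p(X)$ is therefore unique.

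Put $\nu=X-E(p)$, which is orthogonal to the range of $\partial E$. The implicit function theorem gives
$$\partial p=\mathcal A^{-1}\partial E^*,\qquad\mathcal A=\partial E^*\partial E-\langle\nu,\partial^2E\rangle .$$
It also bounds the first two derivatives of $p$ by $C$. The function $\|\nu\|^2$ has gradient $2\nu$ and bounded Hessian.

For a tangent vector $\zeta$, define its lift $\hat\zeta=\partial E(\partial E^*\partial E)^{-1}\mathcal A\zeta$. Then
$$\partial p\,\hat\zeta=\zeta,\qquad\hat\zeta\perp\nu,\qquad\|\hat\zeta-\partial E\,\zeta\|\le C\delta\|\zeta\|,\qquad\|\hat\zeta\|\le2\|\zeta\|.\tag{4}$$

Since $\|E\|^2=t^2+2-2e^{-t}$, we have
$$\|y\|\le\|E\|\le2\max(1,t)\|y\|.\tag{5}$$
For $\zeta=\nabla t$, this gives $\langle E,\partial E\,\zeta\rangle=(t+e^{-t})\|y\|^2\ge\|E\|\|y\|/2$. By (4), $\langle X,\hat\zeta\rangle\ge\|E\|\|y\|/4$. As $B(X)\le2+\|E\|$, we obtain
$$\langle\nabla B,\widehat{\nabla t}\rangle\ge\|y\|^2/12.\tag{6}$$

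### 3) Definitions and proof of (a) and (b)

Choose smooth functions $\omega,q,\phi$ of one variable as follows.

- $\omega(t)=t$ for $t\le D$, and $\omega'=-1$ for $t\ge D+1$. Everywhere $|\omega'|\le1$ and $|\omega''|\le C$.
- $q=0$ on $(-\infty,0]$, and $0\le q'(s)\le3/\sqrt{1+s^2}$, with equality on the right for $s\ge1/8$. Then $|q''(s)|\le C(1+|s|)^{-2}$.
- $\phi=0$ on $(-\infty,0]$, $0\le\phi'\le1$, and $\phi'=1$ on $[1,\infty)$.

On $\mathbb H$, set
$$\ell_g=\frac{z_0}2-\langle g,z\rangle,\qquad h_g=\omega(t)-q(\ell_g),\qquad H_g=400\,\phi(h_g+C_1D),$$
where $C_1$ is an absolute constant, large compared with $\delta^{-2}$.

If $t\le D+1$ and $\|g\|\le e^D$, then $h_g\ge-CD$, with $C$ independent of $C_1$. In that region, $H_g\ge C_1D$ and $\nabla H_g=400\nabla h_g$. Everywhere $0\le H_g\le CD$, and $H_g=0$ for $t\ge CD$.

Define
$$\chi=\Big(1-\frac{\|\nu\|^2}{\delta^2}\Big)_+^D,\qquad R_g=\chi\,H_g(p),\qquad Y=\chi\,\frac{z}{z_0+e^D},$$
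and extend these by zero outside the tube. They are $C^2$. Considering whether $1-\|\nu\|^2/\delta^2$ exceeds $1/e$ shows that
$$\|\nabla\chi\|,\ \|\nabla^2\chi\|\le CD^2(\chi+\gamma).$$

For (a), write $\langle r,Y\rangle=\chi\,\varsigma(t)\,y_r$ with $\varsigma=(1+e^{D-t})^{-1}$. We have $|\varsigma'|,|\varsigma''|\le\varsigma\le\min(1,\gamma e^t)$. In the product rule, terms that do not differentiate $y_r$ are at most $CD^2(|\langle r,Y\rangle|+\gamma\|r\|)$. By (3), the other terms are at most $CD^2\gamma\|r\|$.

For (b), note that $d\ell_g(\zeta)=\ell_g\,dt(\zeta)-\langle g,z_0\,dy(\zeta)\rangle$, and $\|z_0\,dy(\zeta)\|\le\|\zeta\|$ by (3). With (2) and the bounds on $q',q''$, this gives $\|\nabla H_g\|\le C(1+\|g\|)$ and
$$\|\nabla^2H_g\,\zeta\|\le C(1+\|g\|)\big(\|\zeta\|+|\langle g,z_0\,dy(\zeta)\rangle|\big).$$
The chain and product rules now give (b), with $\alpha$ a fixed multiple of $z_0\,dy(\partial p\,\xi)$.

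### 4) Proof of (c)

Let $G=\nabla B-\sum_ia_i\nabla R_{g_i}$, and suppose $\|G\|\le2/\Lambda$. If $\chi=0$, then $\|X\|\ge\delta$ and $\|G\|=\|\nabla B\|\ge\delta/2$, a contradiction. So $\chi>0$, and (4) gives
$$\langle G,\hat\zeta\rangle=\langle\nabla B,\hat\zeta\rangle-\chi\sum_ia_i\langle\nabla H_{g_i},\zeta\rangle.\tag{7}$$
By (2), for every $g$,
$$\langle\nabla h_g,\nabla t\rangle=\omega'\|y\|^2-q'(\ell_g)\big(\ell_g-e^{-t}/2\big).\tag{8}$$
This has absolute value at most $6$, and it is negative when $t\ge D+1$. In the latter case, (6) and (7) contradict the bound on $G$. Hence $t<D+1$.

*We show that $\chi>1/2$.* Otherwise $\|\nu\|\ge\delta/\sqrt{2D}$, by Bernoulli's inequality. Put $\nu_1=\nu/\|\nu\|$. Since $\partial p\,\nu=0$ and $-\langle\nabla\chi,\nu_1\rangle\ge\chi$,
$$\langle G,\nu_1\rangle\ge\langle\nabla B,\nu_1\rangle+C_1D\,\bar a\chi .$$
This forces $\bar a\chi\le2/(C_1D)$. It also forces $\|E\|\ge\|\nu\|/2$, since otherwise $\langle\nabla B,\nu_1\rangle\ge\|\nu\|/4>2/\Lambda$.

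Therefore $\|y\|^2\ge\delta^2/(32D)$, by (5) if $t\le1$ and trivially if $t>1$. Now (6)–(8) give
$$\langle G,\widehat{\nabla t}\rangle\ge\frac{\delta^2}{384D}-\frac{4800}{C_1D}>\frac4\Lambda,$$
a contradiction.

*We show that $\zeta=\nabla h_u$ has norm below $1/3$.* Write $\ell=\ell_u$ and $\lambda=q'(\ell)$. Then $\zeta=\omega'\nabla t-\lambda\nabla\ell$ and $\|\zeta\|\le4$. Since $\langle g_i,u\rangle=1$, (2) gives $\langle\nabla h_{g_i},\zeta\rangle=J(\ell_{g_i})$, where
$$J(s)=\omega'\langle\nabla t,\zeta\rangle-q'(s)\Big[(\omega'-\lambda\ell)s-\tfrac12\omega'e^{-t}-\tfrac34\lambda\Big].$$
Both $J$ and $J'$ are bounded by an absolute constant, and $J(\ell)=\|\zeta\|^2$.

If $|\langle f_i,Y\rangle|\le c_0\gamma$, then $|\ell_{g_i}-\ell|=|\langle f_i,z\rangle|\le8c_0$, because $\chi>1/2$ and $t<D+1$. Consequently
$$\sum_ia_iJ(\ell_{g_i})\ge\bar a\big(\|\zeta\|^2-Cc_0\big).$$
If $\|\zeta\|\ge1/3$ and $c_0$ is small, the right side is at least $1/10$. Then (7) gives $\langle G,\hat\zeta\rangle\le8-20$, which contradicts $\|G\|\le1$ and $\|\hat\zeta\|\le8$.

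*We conclude.* By (2), $\|\nabla\ell\|^2=\ell^2+3/4$. If $\ell\ge1/8$, then $\lambda\|\nabla\ell\|\ge5/2$, so $\|\zeta\|\ge3/2$. Hence $\ell<1/8$, and
$$\langle u,y\rangle=\frac12-\frac{\ell}{z_0}\ge\frac38.$$
If $t\le D$, then $\omega'=1$ and
$$\|\zeta\|^2\ge\|y\|^2-\frac\lambda4+\frac{3\lambda^2}4\ge\frac9{64}-\frac1{48}>\frac19 .$$
So $t>D$, and $\langle u,Y\rangle=\chi\varsigma\langle u,y\rangle\ge\frac12\cdot\frac12\cdot\frac38>\frac1{16}$.

### 5) Finite dimension

Let $\mathcal X$ consist of the first coordinate and the tensors of degree at most $L$. Restrict all functions to $\mathcal X$. Parts (a) and (b) are inherited.

For $X\in\mathcal X$, the unrestricted vector $G$ is a combination of $X$, $E(p)$ and a vector in the range of $\partial E(p)$. The coefficients are bounded in terms of $D$. The last two terms occur only on the compact set $t\le CD$, where the tails of $E$ and $\partial E$ tend to zero uniformly as $L\to\infty$.

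For large $L$, the component of $G$ outside $\mathcal X$ thus has norm at most $1/\Lambda$. This proves (c). ∎

## APPENDIX B

We prove Lemma 2. For a node of stage $j\ge1$, let $\hat a_\pi=\psi_{j-1}(s_\pi)$. For a root, let $\hat a_\pi=a_\pi$.

As a function of $s_\pi$, the weight $a_\pi$ vanishes for $|s_\pi|\le\gamma$. Its $i$-th derivative is at most $C\hat a_\pi/|s_\pi|^i$ in absolute value, for $i=1,2$. Since $\|r_\pi\|\le\sqrt2$, Lemma 1(a) gives
$$0\le\hat a_\pi-a_\pi\le2\gamma,\qquad\|\nabla a_\pi\|\le C\Lambda\hat a_\pi,\qquad\|\nabla^2a_\pi\|\le C\Lambda^2\hat a_\pi.\tag{9}$$
The family $(r_\pi)$ is a sum of two orthogonal families of vectors of norm at most one. So $\sum s_\pi^2\le4$ within each stage. For every stage $j\ge0$, it follows that
$$\hat a_\pi\le\rho_{j-1}^2,\qquad\sum_{\text{stage }j}\hat a_\pi^2\le n\rho_{j-1}^2.\tag{10}$$

### 1) Proof of (1)

We have $\|g_\pi\|\le2/\rho_j\le e^D$. By (9) and Lemma 1(b), a node of stage $j$ satisfies
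$$\|\nabla F_\pi\|+\|\nabla^2F_\pi\xi\|\le C\Lambda^3\frac{\hat a_\pi}{\rho_j}\Big(1+\frac{|\langle f_\pi,\alpha\rangle|}{\rho_j}\Big),$$
with the same $\alpha$ for the whole stage. The $f_\pi$ are orthogonal and have norm at most one. By (10), the squares sum to at most
$$C\Lambda^6\Big(\frac{n\rho_{j-1}^2}{\rho_j^2}+\frac{\rho_{j-1}^4}{\rho_j^4}\Big).$$
Since $\rho_{j-1}^2/\rho_j^2=Z'^{-1/(k+1)}\le1$, summing over $j$ proves (1).

### 2) Proof of (b)

Among the vectors $g$ and $r$, the secret $e_\pi$ occurs only in $r_\pi$ and in one vector of the parent of $\pi$. All descendants of a closed node are closed. If the parent of $\pi$ is closed, then $r_\pi\in U_S$, and $|s_\pi|\le\sqrt2c_1\gamma<\gamma$. So $a_\pi$ vanishes near $X$.

The same reasoning shows that $f_\pi\in U_S$ whenever $\pi$ is closed. A node of stage $k$ has $k+1$ sectors in its list and is always closed. Hence $u_k\in U_S$.

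### 3) Traces activate mostly closed nodes

Fix $j<k$, and let $\bar Y$ be the projection of $Y(X_j)$ onto $V_S$. For nodes of stage $j+1$, put $\tilde a_\pi=\psi_j(\langle r_\pi,\bar Y\rangle)$. Since $\psi_j$ is 1-Lipschitz,
$$\sum_{\text{stage }j+1}|a_\pi-\tilde a_\pi|\le4\gamma N_0\le c_0/8.\tag{11}$$

Let $\mathcal V$ consist of the vectors $\rho_jg_\pi$ of open nodes of stage $j$, and the vectors $r_\pi$ of open nodes of stage $j+1$. The other generators of $V_S$ involve neither $u_j$ nor any $e_\pi$ of stage $j+1$. Expand $\bar Y$ in the generators, let $\lambda_b$ be the coefficient of $b\in\mathcal V$, and put
$$\Sigma=\sum_{b\in\mathcal V}\psi_j(\lambda_b/\sqrt n).$$

Each $b\in\mathcal V$ contains the secrets of at least $n-k$ children owned by sectors outside $S$. Such a child $\pi$ is closed, and $\langle r_\pi,\bar Y\rangle=\langle e_\pi,\bar Y\rangle=\lambda_b/\sqrt n$. These children are distinct for distinct $b$. Using also $\|\bar Y\|\le1$, we get
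$$\sum_{\text{closed}}\tilde a_\pi\ge(n-k)\Sigma,\qquad\sum_b\lambda_b^2\le\frac n{n-k}\le2.\tag{12}$$

Now consider the inner products of one $b\in\mathcal V$ with the vectors $r_\pi$ of open nodes. Apart from the case $r_\pi=b$, where the value is at most $2$, at most $k+1$ are nonzero, and these equal $1/\sqrt n$. The function $\psi_j$ is subadditive and satisfies $\psi_j(xs)\le x\psi_j(s)$ for $x\ge1$. For large $C_0$, therefore,
$$\sum_{\text{open}}\tilde a_\pi\le(2\sqrt n+k+1)\Sigma\le\frac{c_0}8\sum_{\text{closed}}\tilde a_\pi.\tag{13}$$

Suppose further that $\langle u_j,Y(X_j)\rangle\ge1/16$. Then $\langle u_j,\bar Y\rangle\ge1/17$, so $\rho_j\sum_b|\lambda_b|\ge1/17$. Since $\psi_j(s)\ge\rho_j|s|-s^2$, (12) gives, for large $C_0$,
$$\sum_{\text{closed}}\tilde a_\pi\ge(n-k)\Big(\frac1{17\sqrt n}-\frac2n\Big)\ge2.\tag{14}$$

### 4) Proof of (a)

Let $\bar a_j$ be the total weight of stage $j$. Then $\bar a_0=n$, $\bar a_j\le N_0\le e^D$, and $\bar a_{k+1}=0$. Choose $j$ with $\bar a_j\ge1>\bar a_{j+1}$. We have
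$$\eta^{-j}\nabla_{X_j}\Phi(X,1)=\underbrace{\nabla B-\sum_{\text{stage }j}a_\pi\nabla R_{g_\pi}}_{G}+\eta\sum_{\text{stage }j+1}(\Lambda-R_{g_\pi})\nabla a_\pi .$$
By (9), the last term has norm at most $C\eta\Lambda^2\le1/(2\Lambda)$. If (a) fails, then $\|G\|\le1/\Lambda$.

We check the hypothesis of Lemma 1(c), with perturbations $f_\pi/\rho_j$. The open nodes of stage $j$ have weight at most $c_0\bar a_j/2$. For $j=0$, this holds because their share is at most $k/n$. For $j\ge1$, it follows from (11) and (13) applied to $j-1$.

For closed nodes, $f_\pi\in U_S$, so $\sum\langle f_\pi,Y(X_j)\rangle^2\le c_1^2\gamma^2$. At most $c_1^2/(c_0\rho_j)^2$ of them satisfy $|\langle f_\pi/\rho_j,Y(X_j)\rangle|>c_0\gamma$. By (10), their total weight is at most $c_1^2/c_0^2\le c_0\bar a_j/2$.

Lemma 1(c) now gives $\langle u_j,Y(X_j)\rangle\ge1/16$. If $j=k$, this contradicts $u_k\in U_S$. If $j<k$, then (11) and (14) give $\bar a_{j+1}\ge1$, which contradicts the choice of $j$. ∎

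## APPENDIX C

We prove Lemma 3 by chaining $I$ links with independent secrets.

### 1) An exit gate

For one link, let $\mathcal R$ be the set of $X$ for which some admissible $S$ satisfies $\|P_SY(X_j)\|\le c_1\gamma/5$ for all $j$. Put $r_0=c_1/(5\Lambda)$.

By Lemma 1(a), $\log(\|P_SY\|+\gamma)$ is $\Lambda$-Lipschitz. Since $(1+x)e^x-1\le5x$ on $[0,1]$, the hypothesis of Lemma 2 holds at every point within $r_0$ of $\mathcal R$.

We use Lasry–Lions regularization [21]. For a bounded 1-Lipschitz function $f$ on a Hilbert space and $s>0$, it gives a 1-Lipschitz function $\tilde f$ with $|\tilde f-f|\le s$, whose gradient is $C/s$-Lipschitz. Apply it to $f=\min(\operatorname{dist}(\cdot,\mathcal R),r_0)$ with $s=r_0/8$, and put $\Gamma=\Psi(\tilde f/r_0)$. Then:

- $\Gamma$ vanishes on a neighborhood of $\mathcal R$.
- Wherever $\Gamma<1$, we have $\|\nabla_X\Phi(X,1)\|\ge\eta^k/(2\Lambda)$.
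- $\|\nabla\Gamma\|\le C\Lambda$, and $\nabla\Gamma$ is $C\Lambda^2$-Lipschitz.

### 2) The chain

Link $i$ has variables $X^i\in\mathcal X^{k+1}$ and $x^i\in\mathbb R^d$. Put $\varrho(x)=x/\sqrt{1+\|x\|^2}$, $s_i=\langle e_*^i,\varrho(x^i)\rangle$ and $s_0=1$. Define
$$F=\sum_{i=1}^I\left[\Phi^i\big(X^i,\Psi(s_{i-1})\big)+\eta^{k+1}\Big(\tfrac18\|x^i\|^2-\Gamma^i(X^i)s_i\Big)\right].$$

We need an elementary bound. If $\|e\|=1$, $s(x)=\langle e,\varrho(x)\rangle\le1/2$ and $A\ge1$, then
$$\|x/4-A\nabla s\|\ge1/16.\tag{15}$$
To see this, put $Q=\sqrt{1+\|x\|^2}$. The inner product of this vector with $\varrho-e$ is
$$\frac Q4\big(\|\varrho\|^2-s\big)+\frac AQ\Big(1-s^2-\frac s{Q^2}\Big).$$
If $|s|\le1/2$, this is at least $\frac Q4(\frac12-Q^{-2})+\frac1{4Q}\ge\frac18$. If $s<-1/2$, the first term is at least $1/8$ and the second is nonnegative. Since $\|\varrho-e\|\le2$, (15) follows.

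Now suppose $s_I<1/2$, and take the first $i$ with $s_i<1/2$. Then $\Psi(s_{i-1})=1$. If $\Gamma^i(X^i)<1$, we have
$$\|\nabla_{X^i}F\|\ge\frac{\eta^k}{2\Lambda}-C\Lambda\eta^{k+1}\ge\eta^{k+1}.$$
If $\Gamma^i(X^i)=1$, then $\nabla_{x^i}F=\eta^{k+1}(x^i/4-A\nabla s_i)$ with $A\ge1$, because the next link is nonincreasing in its switch. In both cases,
$$s_I<1/2\quad\Longrightarrow\quad\|\nabla F\|\ge g_0:=\eta^{k+1}/16.\tag{16}$$

The non-root terms are nonnegative and vanish at $0$. Each $B$ is minimal at $0$. Hence $F(0)-\inf F\le(n\Lambda+1)I$.

### 3) Distribution over targets and scaling

Give every target all terms of $F$ other than the $F_\pi$. Give each target of a sector, in addition, the terms $F_\pi$ owned by that sector, divided by the weight of the sector. The weighted average of these functions is $F$.

The common terms have a $C$-Lipschitz gradient. A sector has weight at least $\mu/(2n)$ and owns at most $C_k$ nodes per link. Each variable enters at most two links. Integrating (1) along segments, we find that Assumption 1 holds with constant
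$$\bar\beta=C_k\Lambda^3\mu^{-1/2}Z'^{-1/(2k+2)}.$$
Here $\mu Z'\le1$ lets this constant absorb the common terms.

Replace each function $f$ by $(\beta\ell^2/\bar\beta)f(\boldsymbol w/\ell)$, where $\ell=2\varepsilon\bar\beta/(\beta g_0)$. Assumption 1 now holds with $\beta$, and the bound in (16) becomes $2\varepsilon$. Assumption 2 holds for
$$I=\left\lfloor\frac{\beta\Delta\,g_0^2}{4\varepsilon^2\bar\beta(n\Lambda+1)}\right\rfloor.$$
Since $\Lambda\le C_k\log^3(3Z')$, it remains to show that every protocol with deadline $T<I\,T_{\rm hop}$ fails. We argue in the unscaled variables. None of the above constants depends on $d$.

### 4) One link per window

Choose the secrets of each link as an independent, uniformly random orthonormal frame of size $N_1\le N_0+k+2$. Window $i$ is the interval $[(i-1)T_{\rm hop},iT_{\rm hop})$.

Let $S$ be the set of sectors where an evaluation has started so far in the current window. A UAV evaluates at most one target per window, so $S$ is admissible. During window $i$, define open nodes by $S$ in link $i$, and by the empty set in later links.

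Consider an auxiliary run. In window $i$, it reveals all secrets of earlier links and the vectors $g_\pi,r_\pi$ of the currently open nodes. It answers each evaluation after deleting, from links $i'\ge i$, the terms of closed nodes and the terms containing $\Gamma^{i'}$. Its answers depend only on revealed vectors.

Condition on the revealed vectors and on the protocol's randomness. The unrevealed part of each frame is then a uniformly random frame orthogonal to the revealed part. This remains true after each adaptive revelation, by rotation invariance. For any vector $y$ determined by the past with $\|y\|\le1$, the conditional expectation of $\|P_Sy\|^2$ is at most $N_1/(d-N_1)$.

There are at most $M(T/\tau+1)$ evaluations, whatever the dimension. Also $e_*\in U_S$ always. For large $d$, Markov's inequality and a union bound give the following with probability at least $9/10$. Every evaluation point and the output, if chosen in window $i$, satisfies
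$$\|P_SY(X_j^{i'})\|\le c_1\gamma/5\quad\text{and}\quad|s_{i'}|<1/4\qquad\text{for all }j\text{ and all }i'\ge i.\tag{17}$$

Under (17), every deleted term of the evaluated loss vanishes near the evaluation point:

- The gates $\Gamma^{i'}$ vanish because $X^{i'}$ lies in the set $\mathcal R$ of its link.
- The roots of later links are switched off because $s_{i'-1}<1/4$.
- The other nodes of later links have closed parents, so Lemma 2(b) applies.
- In link $i$, a closed node whose owner lies in $S$ has a closed parent, so Lemma 2(b) applies again.

By induction, the true and auxiliary runs coincide on this event. The output then has $s_I<1/4$, and by (16) it is not $\varepsilon$-stationary. Averaging over the frames gives one fixed instance on which the protocol fails with probability at least $9/10$. ∎

## APPENDIX D

We prove Theorem 1.

### 1) Two bounds from a standard chain

With $s_i$ as in Appendix C, consider
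$$F=\sum_{i=1}^I\Big[\tfrac18\|x^i\|^2-\Psi(s_{i-1})(1+s_i)\Big].$$
It is $C$-smooth and has gap at most $2I$. By (15), its gradient has norm at least $1/16$ whenever $s_I<1/2$.

First give $F$ to every target, and use windows of length $\tau$. If $s_{i'}<1/4$ for all $i'\ge i$, an answer depends only on $e_*^1,\dots,e_*^i$. An evaluation started in window $i$ is answered after that window ends. The auxiliary run may therefore reveal $e_*^i$ at the end of window $i$. The argument and scaling of Appendix C give $T^*\ge\tau\lfloor c\beta\Delta/\varepsilon^2\rfloor$.

Next split one site $m$ into $n=25k_m$ sectors of weight at least $\mu_m/(2n)$. Let $e_*^i=n^{-1/2}\sum_ve_v^i$, with one random orthonormal vector per sector $v$. Let sector $v$ own the terms $-n^{-1/2}\Psi(s_{i-1})\langle e_v^i,\varrho(x^i)\rangle$, and make the other terms common. The average smoothness constant is at most $C\sqrt{k_m/\mu_m}$.

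In window $i$ of length $T_{\rm hop}$, at most $k_m$ of the vectors $e_v^i$ are revealed. They contribute at most $1/5$ to $s_i$. For large $d$, with high probability, $s_{i'}<1/4$ for all $i'\ge i$ throughout that window. The same argument gives
$$T^*\ge T_{\rm hop}\left\lfloor\frac{c\beta\Delta}{\varepsilon^2}\sqrt{\frac{\mu_m}{k_m}}\right\rfloor.\tag{18}$$

### 2) Choice of sites

By a union bound, $b$ independent draws fail to fit with probability at most
$$\sum_m\binom b{k_m+1}\mu_m^{k_m+1}.\tag{19}$$
Take $b=b^*+1\le2b^*$, so that this sum exceeds $1/2$. Fix $k\ge1$.

Suppose first that the sites with $k_m\le k$ contribute at least $1/4$. For some $k'\le k$,
$$\sum_{m:\,k_m=k'}(b\mu_m)^{k'+1}\ge\frac1{4k}.$$
Sort these weights in decreasing order. Since $\sum_{i\le Z}1/i\le\log(3Z)$, there is $Z'$ such that the $Z'$-th weight $\mu$ satisfies
$$Z'(b\mu)^{k'+1}\ge\frac1{4k\log(3Z)}.$$
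Lemma 3, applied to the first $Z'$ sites, gives the theorem with $\kappa=C_k\log^{C_k}(3Z)$. This case always occurs when all teams have size at most $k$.

Otherwise, some site with $k_m>k$ contributes at least $1/(4Z)$ to (19). Using $\binom bl\le(eb/l)^l$, we get
$$k_m/\mu_m\le eb\,(4Z)^{1/(k+2)}.$$
Then (18) gives the theorem with $\kappa=CZ^{1/(2k+4)}$. Choosing $k$ with $1/(2k+4)\le\sigma$ covers both cases with $\kappa=C_\sigma Z^\sigma$. ∎

## APPENDIX E

### 1) Proof of Theorem 2

The flight schedule does not alter the requests, so the batches are independent. Within an epoch, the error $\mathbf g^t-\nabla\mathcal L(\boldsymbol w^t)$ is a martingale that starts at zero. By Assumption 1, each of its at most $s-1$ increments has second moment at most $\beta^2\lambda^2/s$. Its expected norm is therefore at most $\beta\lambda$.

By Jensen's inequality, $\mathcal L$ is $\beta$-smooth. The normalized step thus satisfies
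$$\mathcal L(\boldsymbol w^{t+1})\le\mathcal L(\boldsymbol w^t)-\lambda\|\nabla\mathcal L(\boldsymbol w^t)\|+2\lambda\|\mathbf g^t-\nabla\mathcal L(\boldsymbol w^t)\|+\frac{\beta\lambda^2}2 .$$
Summing over $t$ gives
$$\mathbb E\|\nabla\mathcal L(\hat{\boldsymbol w})\|\le\frac\Delta{\lambda N}+\frac52\beta\lambda\le\frac\varepsilon6 .$$

An epoch has at most $b^*$ requests. The first request that does not fit occurs at a stopping time. The requests after it are therefore fresh independent draws, and they all fit with probability at least $1/2$. The expected number of placements per epoch is at most $4$.

Within a placement, the requests of one step are served in parallel in time $2\tau$. An epoch of $s'\le s$ steps thus takes expected time at most $T_{\rm tour}+4(T_{\rm tour}+2\tau)+2s'\tau$. The expected total is at most $13T_{\rm tour}\lceil N/s\rceil+2N\tau$.

Stop the protocol at six times this value. By Markov's inequality, it is cut short with probability at most $1/6$, and the full run returns a non-stationary model with probability at most $1/6$. ∎

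### 2) Proof of the corollaries

For Corollary 1, (19) is at most $b^{k+1}/(2Z^k)$, so $b^*\ge\lfloor Z^{k/(k+1)}\rfloor$. Theorem 2 gives the upper bound. Lemma 3 with $Z'=Z$ and $\mu=1/Z$ gives the lower bound. The hypotheses make the additive terms and the floor negligible for large $M$.

For Corollary 2, take $b\le M/(2e)$. Then (19) is at most
$$Z\Big(\frac{eb}{Z(k+1)}\Big)^{k+1}\le Z\,2^{-k-1}\le\frac12 .$$
So $b^*\ge\max(1,\lfloor M/(2e)\rfloor)$, and Theorem 2 applies. ∎

## References

[1] X. Hou, X. Wang, J. Wang, Z. Zhang, J. Du, J. Wang, and Y. Ren, "Split federated learning for low-altitude wireless networks: Joint sensing, communication, computation, and control co-design," arXiv:2504.01443, 2025.

[2] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path integrated differential estimator," in *NeurIPS*, 2018.

[3] Y. Tang, G. Zhu, W. Xu, M. H. Cheung, T.-M. Lok, and S. Cui, "Integrated sensing, computation, and communication for UAV-assisted federated edge learning," *IEEE Trans. Wireless Commun.*, 2025.

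[4] K. Liu, Y. Che, S. Luo, and J. Tang, "Joint trajectory, sensing, and computation co-design for UAV-assisted federated edge vision," arXiv:2611.00790, 2026.

[5] M. Even, "Stochastic gradient descent under Markovian sampling schemes," in *ICML*, 2023.

[6] T. Yeh and X. Chen, "Multi-token random-walk learning via meeting-triggered information exchange," arXiv:2610.14716, 2026.

[7] Y. Fraboni, R. Vidal, L. Kameni, and M. Lorenzi, "Clustered sampling: Low-variance and improved representativity for clients selection in federated learning," in *ICML*, 2021.

[8] K. Yi, T. Kharisov, I. Sokolov, and P. Richtárik, "Cohort squeeze: Beyond a single communication round per cohort in cross-device federated learning," arXiv:2406.01115, 2024.

[9] L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč, "SARAH: A novel method for machine learning problems using stochastic recursive gradient," in *ICML*, 2017.

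[10] D. Zhou and Q. Gu, "Lower bounds for smooth nonconvex finite-sum optimization," in *ICML*, 2019.

[11] Y. Peng, Z. Tang, and W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," arXiv:2609.00045, 2026.

[12] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[13] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[14] D. Boneh and J. Shaw, "Collusion-secure fingerprinting for digital data," *IEEE Trans. Inf. Theory*, 1998.

[15] M. Hardt and J. Ullman, "Preventing false discovery in interactive data analysis is hard," in *FOCS*, 2014.

[16] T. Steinke and J. Ullman, "Interactive fingerprinting codes and the hardness of preventing false discovery," in *COLT*, 2015.

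[17] S. A. Vavasis, "Black-box complexity of local minimization," *SIAM J. Optim.*, 1993.

[18] L. Hamilton and A. Moitra, "A no-go theorem for robust acceleration in the hyperbolic plane," in *NeurIPS*, 2021.

[19] W. Arveson, "Subalgebras of C\*-algebras III: Multivariable operator theory," *Acta Math.*, 1998.

[20] M. S. Klamkin and D. J. Newman, "Extensions of the birthday surprise," *J. Combin. Theory*, 1967.

[21] J.-M. Lasry and P.-L. Lions, "A remark on regularization in Hilbert spaces," *Israel J. Math.*, 1986.
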